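# Weak Whole-Feed Externalities Collapse Efficient Maximal-in-Range Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal-in-Range Transformers (MIRT) make a feed auction strategyproof by generating a list of feeds without seeing the bids and then choosing the best one. The natural way to improve them is to replace the list by an exponentially large range that can still be searched exactly. We show that this can fail completely, assuming that the Short Integer Solution problem is hard for polynomial-size circuits. In our example, $M$ ads have random embeddings, and showing similar ads anywhere in the feed lowers click-through rates by a vanishing fraction. Every polynomial-time maximal-in-range mechanism, or affine maximizer with positive weights, then behaves like a list of at most $\exp(M^\varepsilon)$ ad allocations, even if its range is randomized and depends on the whole context. For a suitable i.i.d. prior it obtains an $O(M^{-1/2+\varepsilon})$ fraction of optimal welfare, and the exponent $1/2$ is tight. With exponential bids it loses a logarithmic factor in welfare or a polynomial factor in total transfer, depending on the number of ad slots. Strategyproofness does not cause these losses. For position weights with comparable successive decay rates, and arbitrary externalities bounded by a factor $1+\eta$, we give a deterministic, exactly strategyproof mechanism with a bid-dependent range that obtains $1-O(\eta)$ of optimal welfare.

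## 1 Introduction

An ad's click-through rate (CTR) depends on the rest of the feed. This complicates auction design, because a higher bid can earn a better slot but worse surroundings. Elahi, Soumalias, Liang, Yao and Curry [1] address the problem with MIRT. A transformer reads the public context and proposes $K$ feeds, and a VCG auction runs over those feeds. Since the proposals ignore the bids, the mechanism is *dominant-strategy incentive compatible (DSIC)*.

A short list can respond to bids only coarsely. The maximal-in-range (MIR) principle, however, does not require a list. A generator could output a matching problem, a dynamic program, or any other tractable description of exponentially many feeds. Without externalities this achieves optimal welfare in a position auction, since sorting searches all feeds. One might therefore expect a well-designed range to be nearly optimal when externalities are weak.

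We show that this expectation is false. An MIR mechanism must optimize over its range exactly, including the smallest externality terms. Doing so over a rich range would reveal collisions of a cryptographic hash function.

**Our Contributions.** In Section 2 we define an environment in which similarity among the displayed ads causes fatigue. In Section 3 we prove, under the Short Integer Solution (SIS) assumption, that every efficient MIR mechanism for this environment effectively uses only $\exp(M^\varepsilon)$ ad allocations. The result covers any polynomial-size architecture and any amount of offline training. It also covers affine maximizers with positive weights, an extension proposed in [1]. We deduce a nearly $\sqrt M$ welfare gap between these mechanisms and a simple DSIC auction. We also deduce that when the total ad exposure is proportional to $M$, they asymptotically gain nothing from seeing the bids, for any fixed finite-mean prior.

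In Section 4 we show how to escape the bound when externalities are bounded and position effects are separable. The generator may see which *tier* of the ranking each item belongs to, provided it respects a placement rule at tier boundaries. Every such generator gives an exactly DSIC mechanism.

### 1.1 Related Work

**Lower bounds for maximal-in-range mechanisms.** MIR mechanisms go back to Nisan and Ronen [2]. The standard method for proving their limitations is due to Papadimitriou, Schapira and Singer [3] and was developed in [4, 5]. It finds a shattered set in a fixed range and encodes a hard problem in the bidders' valuations. That method does not directly apply here. Bidders report only scalars, and the range may change when a hard problem is encoded in the context. Our argument keeps the context fixed and uses collision finding in place of shattering.

**Single-parameter mechanism design.** Huang, Wang and Zhou [6] convert approximation algorithms into MIR mechanisms with almost no loss for symmetric single-parameter problems. Our environment with flat position weights is a vanishing perturbation of a symmetric one. Chawla, Immorlica and Lucier [7] rule out general black-box conversions of algorithms into truthful mechanisms. Pass and Seth [8] use one-way functions to obtain such an impossibility when the feasibility constraint is known. Those results concern black-box transformations. Ours concerns a fully explicit problem on which a truthful mechanism is nearly optimal. We know of no earlier polynomial separation between efficient context-dependent MIR mechanisms and efficient DSIC mechanisms for such a problem.

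**Ad auctions with externalities.** Fotakis, Krysta and Telelis [9], Gatti et al. [10], and Aggarwal, Wang and Zhao [11] give hardness results and approximations for interacting ads. Their lower bounds concern the welfare problem itself. In our environment, selecting the highest bidders is already a $1-o(1)$ approximation.

**Borrowed tools.** The hash function is Ajtai's [12]. Our bid profiles adapt the classical lifting of points to a paraboloid. The placement rule in Section 4 is a hat-guessing strategy; Aggarwal et al. [13] used hat guessing for a different purpose, the derandomization of auctions.

## 2 Model and Preliminaries

We use the model of [1]. A feed $x$ has $T$ slots, filled by $m$ of the $M$ candidate ads and by $T-m$ organic posts. The context $C$ contains all information other than the bid profile $B=(b_1,\dots,b_M)$. Item $i$ in position $p_x(i)$ has engagement rate
$$q_i(x)=\nu_i\,\rho_{p_x(i)}\,\gamma_i(x),$$
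where $\nu_i>0$ is its quality, $\rho_p$ is a position weight, and $\gamma_i(x)$ is an externality multiplier. Items not shown have rate zero. With organic benefits $h_o\ge0$, welfare is
$$V(x,B)=\sum_j b_jq_j(x)+\sum_o h_oq_o(x).$$

### 2.1 Modeling externalities

The *exposure vector* $u(x)\in[0,1]^M$ has $u_j(x)=\rho_{p_x(j)}$ if ad $j$ is shown, and $u_j(x)=0$ otherwise. A **fatigue environment** of dimension $d$ has the following properties.

- Ad qualities are $1$ and organic benefits are $0$.
- Position weights are multiples of $1/M$ in $(0,1]$. Every feasible feed has the same total ad exposure $P=\sum_j u_j(x)\ge32$.
- The context contains independent uniform embeddings $e_1,\dots,e_M\in\{\pm1/\sqrt d\}^d$.
- Every displayed ad has the multiplier
$$\gamma(x)=1-\eta\|z(x)\|^2,\qquad z(x)=\frac1P\sum_j u_j(x)e_j. \tag{1}$$

Here $\|z(x)\|^2$ is the exposure-weighted average cosine similarity among displayed ads. The strength $\eta\in(0,1]$ is any rational with polynomially many bits, and it may tend to zero with $M$.

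Total exposure is constant whenever ads occupy designated slots. It is also constant in the **flat** case, where all weights are $1$, any $m$ ads may be shown, and $P=m$.

### 2.2 Bidder Models and Transfers

Bidders have quasilinear utility. An allocation rule is *monotone* if each ad's CTR is nondecreasing in its own bid. Every monotone rule is DSIC and individually rational with the transfers [14, 15]
$$t_j(B)=b_jq_j(x(B))-\int_0^{b_j}q_j(x(s,B_{-j}))\,ds. \tag{2}$$

**Efficient affine maximizers.** Such a mechanism runs in polynomial time, may use polynomially many bits of advice (such as trained weights), and draws a random seed $r$ of length $\operatorname{poly}(M)$. For each $(C,r)$ there must be a range $R$, weights $w_j>0$ and boosts $\kappa(x)$ such that, on *every* nonnegative rational bid profile, its output satisfies
$$x(B)\in\arg\max_{x\in R}\ \sum_j w_jb_jq_j(x)+\kappa(x).$$
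The weights are rationals computable in polynomial time from $(C,r)$ and the advice. The boosts satisfy $|\kappa|\le H$ for an integer $H=2^{\operatorname{poly}(M)}$. Nothing is assumed about the size or representation of $R$. MIR mechanisms, including MIRT, have $w_j=1$ and $\kappa$ equal to organic welfare.

**The top-$m$ auction.** In the flat case, our benchmark shows the $m$ highest bidders in index order, within a fixed layout, and charges the next highest bid per click. It is DSIC because a winner cannot change the feed while remaining a winner.

### 2.3 The hardness assumption

A function is *negligible* if it decays faster than every inverse polynomial.

**Assumption 1 (SIS).** For every integer $c\ge1$ there is an integer $c'\ge1$ such that the following holds with $k=c'\lceil\log_2n\rceil$. Given a uniform matrix $A\in\mathbb Z_{2^k}^{n\times n^c}$, polynomial-size circuits have negligible probability of finding a nonzero integer vector $\xi$ with $\|\xi\|_\infty\le n^c$ and $A\xi\equiv0\pmod{2^k}$.

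This is a standard assumption of lattice cryptography. It follows from the worst-case hardness, for circuits, of approximating the shortest independent vectors problem within polynomial factors [12, 16].

## 3 Limits of Efficient Maximal-in-Range Mechanisms

Our main result says that, however large the range is, the mechanism almost always chooses from a small bid-independent set of exposure vectors. Complete proofs are in Appendix A.

**Theorem 1 (Range collapse).** *Suppose Assumption 1 holds, and fix $\varepsilon\in(0,1/4]$. There is a dimension $d=d(M)=O(M^\varepsilon)$ with the following property. For every sequence of fatigue environments of dimension $d$ and every efficient affine maximizer, there are sets $\Lambda(C,r)$ of exposure vectors such that*
$$\ln(|\Lambda(C,r)|+1)\le M^\varepsilon$$
*for large $M$, and*
$$\Pr_{C,r}\big[u(x(B))\notin\Lambda(C,r)\big]$$
*is negligible, uniformly over bid profiles $B$ of any fixed polynomial bit length.*

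We now draw the bids i.i.d., independently of $(C,r)$, from a prior with mean $\mu>0$. Priors are supported on multiples of $1/100$, so that bids have finite descriptions. *Exponential bids* means the rate-one exponential prior used in [1], rounded down to this grid.

**Theorem 2 (Welfare and total transfer).** *In the setting of Theorem 1, every efficient affine maximizer satisfies the following bounds in expectation.*

1. *In the flat case with $M=m^2$ and Bernoulli$(1/m)$ bids, its welfare is $O(M^\varepsilon)$. The top-$m$ auction has welfare $(1-o(1))\sqrt M$.*
2. *If $P=\Omega(M)$ and the prior is fixed with finite mean, its welfare is at most $(1+o(1))P\mu$. A single fixed feed has welfare $(1-o(1))P\mu$.*
3. *In the flat case with $M=m^2$ and exponential bids, its welfare is at most $(1+o(1))m\mu$. The top-$m$ auction has welfare at least $(1-o(1))m\ln m$.*
4. *In the flat case with $M=2m$ and exponential bids, its total transfer is $O(M^{1/2+\varepsilon})$ under any DSIC, individually rational transfer rule. The top-$m$ auction collects $\Omega(M)$.*

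**The exponent $1/2$ for welfare is tight.** In the flat case, take $\lceil M/m\rceil$ feeds that together cover all ads. One contains the highest bid, and one contains a $1/\lceil M/m\rceil$ share of the sum of the top $m$ bids. Since $\min(m,\lceil M/m\rceil)\le\lceil\sqrt M\rceil$, this list obtains an $\Omega(M^{-1/2})$ fraction of optimal welfare whenever $\gamma$ is bounded below by a constant. Thus, in the worst case over flat fatigue environments and priors, no efficient range improves on the guarantee of this trivial list by more than $O(M^\varepsilon)$.

**Proof Idea.** There are four steps.

1. **Bids can target a mean embedding (Lemma 2).** For each attainable $y$ we construct positive bids under which every feed with $z(x)=y$ strictly beats every feed with $z(x)\ne y$.
2. **Each mean embedding has a representative (Lemma 3).** Run the mechanism on the bids targeting $y$, and put the resulting exposure vector in $\Lambda$. There are only $\exp(O(d\log M))$ targets.
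3. **Leaving the list reveals a collision (Theorem 1).** If the mechanism outputs $x$, then $x$ is in its range. A second call, targeting $z(x)$, must therefore return a feed with the same mean embedding. Either the two exposure vectors agree, or their difference solves SIS.
4. **A short list cannot follow independent bids (Lemma 4).** Concentration bounds the gain from choosing within $\Lambda$, which gives Theorem 2.

## 4 Truthful Auctions with Bid-Dependent Ranges

We now allow arbitrary qualities, organic benefits and whole-feed externalities. We assume only that $\gamma_i(x)\in[1/\Gamma,1]$ for a known $\Gamma>1$. Multipliers in any positive interval of ratio $\Gamma$ can be rescaled to this form. The weights satisfy $\rho_1\ge\dots\ge\rho_T>0$, and every ordering of $m$ ads and $T-m$ posts is feasible.

Sorting by bid need not be monotone, because a small promotion may be outweighed by a change in externalities. We ensure that whenever a higher bid changes the range, it also earns a large promotion. Let $\Delta$ be the least nonnegative integer such that
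$$p'-p>\Delta\quad\Longrightarrow\quad\rho_p\ge\Gamma\rho_{p'}. \tag{3}$$

### 4.1 The tiered mechanism

1. **Select.** Give ads the score $\nu_jb_j$ and posts the score $\nu_oh_o$. Select the best $m$ ads and the best $T-m$ posts, and rank these $T$ items together. Break all ties by a fixed index.
2. **Form tiers.** If $\Delta=0$, each slot is a block. Otherwise set $D=6\Delta+3$, and divide the slots into $\max(1,\lfloor T/D\rfloor)$ consecutive blocks whose sizes differ by at most one. Tier $Z_k$ consists of the items whose ranks lie in block $k$.
3. **Identify safe items.** For the boundary between blocks $k$ and $k+1$, list $Z_k\cup Z_{k+1}$ by index and cut the list into triples, ignoring at most two leftover items. Orient each triple as a cycle in index order. An item is *safe at this boundary* if it belongs to a triple and its successor lies in its own tier.
4. **Generate and choose.** A feed is *admissible* if each tier fills its own block and the $\Delta$ slots on each side of every boundary hold items safe at that boundary. A generator receives the context and the tiers, and returns any nonempty list of admissible feeds. Choose the listed feed of highest welfare and charge (2).

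The generator can be a trained transformer that optimizes externalities among admissible feeds. The guarantees below do not depend on its quality.

### 4.2 Guarantees

Call the weights *$\sigma$-regular* if, for some $g\ge0$, every $\ln(\rho_p/\rho_{p+1})$ lies in $[g,\sigma g]$. Flat and geometric weights have $\sigma=1$. Linear weights that fall by a constant factor over the feed have $\sigma=O(1)$.

**Theorem 3 (Tiered generation).** *In the setting of this section, an admissible feed always exists and can be found in polynomial time. For every deterministic generator, the tiered mechanism is DSIC and individually rational. On every bid profile it obtains at least a fraction*
$$\frac1\Gamma\,\min_p\frac{\rho_{\min(T,\,p+16\Delta)}}{\rho_p}$$
*of optimal welfare. For $\sigma$-regular weights this fraction is at least $\Gamma^{-1-16\sigma}$. The mechanism runs in polynomial time if the generator and the CTR model do.*

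The proof is in Appendix B. With $\Gamma=1+\eta$, the fraction lost is at most $(1+16\sigma)\eta$.

For constant $\sigma$ and small $\eta$, this order is optimal given only query access to the CTR model, even without incentive constraints. To see this, give all items equal scores. Let all multipliers be $1$ in one uniformly random feed and $1/\Gamma$ in every other feed. An algorithm making $Q$ queries outputs the special feed with probability at most $(Q+1)/T!$.

## 5 Discussion and Conclusion

Under SIS, the performance of efficient MIR mechanisms is discontinuous in the strength of externalities. In the flat environment they achieve optimal welfare at $\eta=0$, but they can lose nearly a factor $\sqrt M$ for $\eta>0$, even when $\eta$ is exponentially small. Exactly strategyproof mechanisms have no such discontinuity under regular position weights. Larger ranges, longer training and affine boosts cannot close the gap, while carefully limited access to the bids does.

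The lower bound is asymptotic, and it uses interactions among ads across the whole feed. It does not cover the local ad–organic externalities in the experiments of [1]. When only posts exert externalities, fixing their layout leaves a tractable matching problem for the ads. The bound also requires exact maximization on bid profiles outside the prior's support, and it does not cover mechanisms that optimize over lotteries. It remains open whether a deterministic $1-O(\eta)$ guarantee holds for arbitrary position weights.

## A Proofs From Section 3

Fix an integer $c>1/\varepsilon$. Set $n=\lceil M^{1/c}\rceil$, take $k$ from Assumption 1, and let $d=nk$. Throughout, $M$ is large enough that $d\ge32^4$ and $3d\ln M\le M^\varepsilon$. In particular $d\le M$. Call a context *good* if $|\langle e_i,e_j\rangle|\le d^{-1/4}$ for all $i\ne j$.

**Lemma 1 (Mean embeddings).** *The context is good except with negligible probability. In a good context, every feed satisfies*
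$$\|z(x)\|^2\le 1/P+d^{-1/4}\le1/16.$$
*In every context, $z(x)$ takes at most $(2M^2+1)^d$ values, and distinct values have squared distance at least $1/(M^2P^2d)$.*

*Proof.* By Hoeffding's inequality and a union bound, the context fails to be good with probability at most $M^2e^{-\sqrt d/2}$. This is negligible because $d\ge M^{1/c}$.

In the expansion of $\|z\|^2$, the diagonal terms sum to $\sum_ju_j^2/P^2\le1/P$. In a good context, the remaining terms sum to at most $d^{-1/4}$.

Finally, $MP\sqrt d\,z(x)=\sum_j(Mu_j)(\sqrt d\,e_j)$ is an integer vector whose entries have absolute value at most $MP\le M^2$. This gives the last two claims. ∎

**Lemma 2 (Targeting bids).** *Fix a good context and an attainable mean embedding $y$. Define $B^y$ by*
$$b_j^y=1-3\eta\|y\|^2+2\eta\langle y,e_j\rangle.$$
*These bids are rational and lie in $[5/16,3/2]$. If $z(x)=y\ne z(x')$, then*
$$V(x,B^y)-V(x',B^y)\ge\frac{\eta}{2M^4}.$$

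*Proof.* The inner products are rational, and the bounds on the bids follow from $\|y\|\le1/4$ and $\eta\le1$.

Consider a feed with mean embedding $z$. Write $\alpha=1-\eta\|y\|^2$ and $s=2\eta\langle y,z-y\rangle$. Then
$$\frac1P\sum_ju_jb_j^y=\alpha+s,\qquad 1-\eta\|z\|^2=\alpha-s-\eta\|z-y\|^2.$$
Multiplying, the feed's welfare under $B^y$ is
$$P\big(\alpha^2-s^2-\eta(\alpha+s)\|z-y\|^2\big).$$
At $z=y$ this equals $P\alpha^2$. For every feed,
$$\alpha+s=1-3\eta\|y\|^2+2\eta\langle y,z\rangle\ge 11/16>1/2.$$
By Lemma 1, a feed with $z\ne y$ therefore loses at least $P\eta/(2M^2P^2d)\ge\eta/(2M^4)$. ∎

Fix a good context $C$ and a seed $r$. These determine $R$, $w$ and $\kappa$. Let $S=4M^4(H+1)/\eta$. For each attainable $y$, let $x^y$ be the mechanism's output on the bids $(Sb_j^y/w_j)_j$, written in lowest terms. Define
$$\Lambda(C,r)=\{u(x^y):y\text{ attainable}\}.$$
If the context is not good, set $\Lambda(C,r)=\varnothing$. Lemma 1 gives $\ln(|\Lambda|+1)\le3d\ln M\le M^\varepsilon$.

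**Lemma 3 (Representatives).** *In a good context, if $x\in R$ and $y=z(x)$, then $z(x^y)=y$.*

*Proof.* On the bids defining $x^y$, the mechanism maximizes $S\,V(\cdot,B^y)+\kappa(\cdot)$ over $R$. Suppose $z(x^y)\ne y$. By Lemma 2, replacing $x^y$ by $x$ raises the first term by at least $2(H+1)$. It lowers the second by at most $2H$. This contradicts the optimality of $x^y$. ∎

**Proof of Theorem 1.** It remains to bound the probability of leaving the list. Suppose that for infinitely many $M$ there is a profile $B$, of polynomial bit length, for which this probability is at least $1/\operatorname{poly}(M)$. We construct circuits that violate Assumption 1. They have $B$, the environment parameters and the mechanism's advice built in. If several such $M$ give the same $n$, we use any one of them.

Given $A$, use its first $M\le n^c$ columns. Let $\beta_j\in\{0,1\}^d$ list the binary digits of column $j$, and set $e_j=(2\beta_j-\mathbf1)/\sqrt d$. Because the modulus is $2^k$, these embeddings are independent and uniform.

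Draw $r$ and compute $x=x(B)$. Then compute $x'=x^{z(x)}$ with the same seed. Output
$$\xi=M\big(u(x)-u(x')\big),$$
padded with zeros. This takes two calls to the mechanism, on inputs of polynomial length. The list $\Lambda$ is never computed.

Suppose the context is good and $u(x)\notin\Lambda(C,r)$. Since $u(x')\in\Lambda(C,r)$, the integer vector $\xi$ is nonzero. Also $\|\xi\|_\infty\le M\le n^c$. The two feeds have equal total exposure, so $\sum_j\xi_j=0$. By Lemma 3, $\sum_j\xi_je_j=0$. These two identities give $\sum_j\xi_j\beta_j=0$.

Each column of $A$ is the same linear function of its binary digits. Hence $A\xi=0$ over the integers, and so also modulo $2^k$. By Lemma 1, this event has non-negligible probability. Fixing the best seed gives deterministic circuits that contradict Assumption 1. ∎

**Remark (Individual fatigue).** Theorem 1 also holds for the ad-specific multipliers $\gamma_j(x)=1-\eta\langle e_j,z(x)\rangle$, provided $0<\eta\le M^{-5}$. Use the positive bids $b_j^y=1+2\eta\langle y,e_j\rangle$. Then
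$$\frac{V(x,B^y)}P=1+\eta\|y\|^2-\eta\|z-y\|^2-2\eta^2\sum_j\frac{u_j}P\langle y,e_j\rangle\langle e_j,z\rangle.$$
In a good context the last term has absolute value at most $\eta^2/8$. The gap in Lemma 2 is thus at least $P\big(\eta/(M^2P^2d)-\eta^2/4\big)\ge\eta/(2M^4)$. The rest of the proof is unchanged.

We next record a standard maximal inequality. Write $a_+=\max(a,0)$.

**Lemma 4 (Gain from a list).** *Let $\Lambda$ be a finite set of vectors in $[0,1]^M$, each with coordinate sum $P$. Let the bids be i.i.d. and nonnegative with mean $\mu$. For $\tau>0$ and $\theta\in(0,1]$,*
$$\mathbb E\max_{u\in\Lambda}\Big(\sum_ju_j\min(b_j,\tau)-P\mu\Big)_+\le\theta P\mu+\frac\tau\theta\ln(|\Lambda|+1),$$
*where an empty maximum is zero.*

*Proof.* Let $\zeta=\theta/\tau$ and $X_j=u_j\min(b_j,\tau)$. Since $0\le\zeta X_j\le\theta\le1$, we have $e^{\zeta X_j}\le1+\zeta(1+\theta)X_j$. By independence,
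$$\mathbb E\exp\Big(\zeta\Big(\sum_jX_j-P\mu\Big)\Big)\le e^{\zeta\theta P\mu}.$$
If $Y$ is the maximum in the statement, then $\mathbb Ee^{\zeta Y}\le(|\Lambda|+1)e^{\zeta\theta P\mu}$. Jensen's inequality completes the proof. ∎

**Proof of Theorem 2.** Define
$$G=\mathbb E\big(\langle u(x(B)),B\rangle-P\mu\big)_+.$$
Since $0\le\gamma\le1$, expected welfare is at most $P\mu+G$.

By Markov's inequality, all bids are at most $2^M$ except with negligible probability. Theorem 1 then shows that the output's exposure vector lies in $\Lambda(C,r)$ except with negligible probability. This list is independent of $B$. Split each bid as $\min(b_j,\tau)+(b_j-\tau)_+$ and apply Lemma 4 conditionally on $(C,r)$. For $\tau\le M$,
$$G\le\theta P\mu+\frac{\tau M^\varepsilon}{\theta}+M\,\mathbb E(b_1-\tau)_++o(1). \tag{4}$$
The $o(1)$ term accounts for outputs outside the list, on which the truncated sum is at most $P\tau\le M^2$.

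In all four parts $P\to\infty$. By Lemma 1, with probability $1-o(1)$ the context makes $\gamma(x)=1-o(1)$ for all feeds. We use this for each benchmark.

*Part 1.* Here $P\mu=1$. Taking $\theta=\tau=1$ in (4) bounds welfare by $2+M^\varepsilon+o(1)$. The number $N$ of unit bids has mean $m$ and variance at most $m$. Thus $\mathbb E\min(N,m)\ge m-\sqrt m$, which gives the benchmark.

*Part 2.* Take $\theta=M^{-1/4}$ and $\tau=M^{1/4}$. The first two terms of (4) are $O(M^{3/4})$. The third is $o(M)$ because the prior is fixed and has finite mean. Hence $G=o(P)$. A fixed feed has expected exposure-weighted bid sum $P\mu$.

*Part 3.* Take $\theta=M^{-1/8}$ and $\tau=2\ln M$. The third term of (4) is at most $1/M$, so $G=O(M^{3/8}\ln M)=o(m)$. The expected number of bids of at least $\ln m-1$ exceeds $2m$. By a Chernoff bound there are at least $m$ such bids with probability $1-o(1)$, which gives the benchmark.

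*Part 4.* Let $\delta=1/100$. The prior is geometric on multiples of $\delta$, so for every integer $i\ge0$,
$$\delta\Pr[b>i\delta]=\mu\Pr[b=i\delta].$$
Fix a bidder, the other bids, the context and the seed. Let $U_i$ and $Q_i$ be the bidder's truthful utility and CTR at value $i\delta$. Individual rationality gives $U_0\ge0$, and DSIC gives $U_{i+1}\ge U_i+\delta Q_i$. Therefore
$$\mathbb EU\ge\delta\sum_iQ_i\Pr[b>i\delta]=\mu\,\mathbb EQ.$$
A bidder's transfer is its value for the outcome minus its utility. Summing over bidders,
$$\mathbb E\sum_jt_j\le\mathbb E\big[\gamma(x(B))\big(\langle u(x(B)),B\rangle-P\mu\big)\big]\le G.$$
With $\theta=M^{(\varepsilon-1)/2}$ and $\tau=2\ln M$, inequality (4) gives $G=O(M^{(1+\varepsilon)/2}\ln M)=O(M^{1/2+\varepsilon})$.

Finally, $\Pr[b\ge1/2]=e^{-1/2}>0.6$. With probability $1-o(1)$, the $(m+1)$-st highest of the $2m$ bids is therefore at least $1/2$. The top-$m$ auction collects at least $(1-o(1))m/2$. ∎

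## B Proofs From Section 4

For $\Delta\ge1$, every block has size at most $2D-1$. If there are two or more blocks, each has size at least $D$.

**Lemma 5 (Admissible feeds exist).** *For every tier partition, an admissible feed can be found in polynomial time.*

*Proof.* If $\Delta=0$ or there is only one block, there are no boundary constraints. Otherwise, consider a tier of size $a\ge6\Delta+3$ and an adjacent tier of size $a'\le a+1$. Their union has $\ell\le2$ leftover items and $t=(a+a'-\ell)/3$ triples.

A cyclic triple with $s$ members from the first tier contains at least $s-1$ safe members of that tier. The number of safe items in the tier is therefore at least
$$a-\ell-t=\frac{2a-a'-2\ell}3\ge\frac{a-5}3>2\Delta-1.$$
So each tier has at least $2\Delta$ safe items at each of its boundaries. Choose $\Delta$ of them for its upper boundary, if it has one. At least $\Delta$ unused safe items remain for its lower boundary. Fill the other slots in index order. ∎

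**Lemma 6 (Monotonicity).** *For every deterministic generator, the tiered allocation rule is monotone.*

*Proof.* Fix the other bids, and raise ad $j$'s bid from $b^-$ to $b^+$. Let $x^-$ and $x^+$ be the chosen feeds. If $j$ is not selected at $b^-$, its CTR there is zero and we are done.

Otherwise $j$ is selected at both bids. The selected set and the relative ranking of its other members do not change. The entire tier partition is therefore determined by the tier containing $j$.

*Case 1: $j$ stays in the same tier.* The generator returns the same list at both bids. Adding the two optimality inequalities for $x^-$ and $x^+$ gives
$$(b^+-b^-)\big(q_j(x^+)-q_j(x^-)\big)\ge0.$$

*Case 2: $j$ moves to a higher tier.* Let $p^-$ and $p^+$ be its two positions. We claim that $p^--p^+>\Delta$. This is immediate if $\Delta=0$ or if a whole block lies between the positions.

In the remaining case, $j$ moves from $Z_{k+1}$ to $Z_k$, and exactly one other item moves from $Z_k$ to $Z_{k+1}$. The union $Z_k\cup Z_{k+1}$ is unchanged, and so are its triples. If $p^--p^+\le\Delta$, both positions are among the $\Delta$ slots on either side of this boundary. Then $j$ is safe there at both bids. Its successor must thus lie in $Z_{k+1}$ before the change and in $Z_k$ afterwards. This is impossible, since $j$ is the only item that moves up. The claim follows.

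By (3),
$$q_j(x^+)\ge\nu_j\rho_{p^+}/\Gamma\ge\nu_j\rho_{p^-}\ge q_j(x^-).\qquad∎$$

**Proof of Theorem 3.** Lemma 5 gives existence. Lemma 6 and the transfers (2) give DSIC and individual rationality.

To compute a winner's transfer, divide its winning bids into at most $T$ intervals according to its tier. The generated list is constant on each interval. Within an interval, the integral in (2) is obtained from the upper envelope of one affine function per listed feed. This takes polynomial time.

For welfare, let $v_1\ge\dots\ge v_T$ be the scores of the selected items. These items are the best $m$ ads and the best $T-m$ posts, and all multipliers are at most one. By the rearrangement inequality, optimal welfare is at most $\sum_pv_p\rho_p$.

In an admissible feed, the item of rank $p$ lies in the block containing slot $p$. Its displacement is zero if $\Delta=0$, and at most $2D-2=12\Delta+4\le16\Delta$ otherwise. Every admissible feed therefore has welfare at least
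$$\frac1\Gamma\sum_pv_p\,\rho_{\min(T,\,p+16\Delta)},$$
which proves the general bound.

Finally, suppose the weights are $\sigma$-regular. If $g=0$, they are flat and the bound is $1/\Gamma$. If $g>0$, the integer $\lfloor(\ln\Gamma)/g\rfloor$ satisfies (3), so $\Delta\le(\ln\Gamma)/g$. Hence
$$\frac{\rho_{\min(T,\,p+16\Delta)}}{\rho_p}\ge e^{-16\Delta\sigma g}\ge\Gamma^{-16\sigma}.\qquad∎$$
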